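# Cyclic and parallel algorithms for nonexpansive mappings: strong convergence and a sharp comparison of speed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the cyclic and parallel Mann algorithms, with constant relaxation parameters in $(0,1)$, for $N$ nonexpansive mappings with a common fixed point in a Hilbert space. No regularity is assumed. First, we attach a weight vector to each algorithm and prove that if one algorithm converges in norm from every starting point, then so does every algorithm with the same weight vector. Next, for equal weights and a fixed common relaxation parameter, we compare the numbers of steps needed to halve the error, uniformly in the starting point and at comparable error levels. The cyclic algorithm is at most $O(N)$ times slower and at most $O(N^3)$ times faster than the parallel one. A suitable average over the cycle changes these factors to $O(1)$ and $O(N^2)$. All four exponents are optimal. Finally, for $N\ge2$, we show that the sets of weight vectors which give strong convergence for families in $\ell^2$ are exactly the $G_\delta$ subsets of the open simplex.

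**MSC:** 47H09; 47J26; 47H20; 65J15

**Keywords:** nonexpansive mapping; cyclic algorithm; parallel algorithm; strong convergence; Stein–Rosenberg theorem

## 1 Introduction

Throughout the paper, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $T_1,\dots,T_N:C\to C$ are *nonexpansive*, that is,
$$\|T_kx-T_ky\|\le\|x-y\|$$
for $x,y\in C$. We assume that $F=\bigcap_k\operatorname{Fix}(T_k)$ is nonempty and write $d(x)=\operatorname{dist}(x,F)$.

Mann's iteration [1] extends to such a family in two basic ways. The cyclic algorithm applies the mappings in turn, and the parallel algorithm averages them. Both converge weakly to a point of $F$, and both can fail to converge in norm [2–4]. Hybrid algorithms [5] repair this failure by adding a projection step.

Dong, He and Cho [6] built a hybrid algorithm on the cyclic iteration. They preferred it to the parallel version because of the common belief that cyclic iterations are faster, by analogy with the Gauss–Seidel and Jacobi methods. For linear systems with a nonnegative Jacobi matrix, this belief is the theorem of Stein and Rosenberg [7]: the two methods converge or diverge together, and when they converge, Gauss–Seidel is asymptotically at least as fast.

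In this paper we determine what remains of this principle for arbitrary nonexpansive mappings. We study the following algorithms.

**Algorithm 1** (sweep). Let $\lambda_1,\dots,\lambda_N\in(0,1)$, and let $\sigma_0,\dots,\sigma_N\ge0$ have sum $1$, with $\sigma_N>0$. For $x_0\in C$ and $n\ge0$, set
$$
\begin{cases}
y_{n,0}=x_n,\\
y_{n,k}=(1-\lambda_k)y_{n,k-1}+\lambda_kT_ky_{n,k-1},\quad k=1,\dots,N,\\
x_{n+1}=\sum_{k=0}^N\sigma_ky_{n,k}.
\end{cases}
$$
Its *length* $h$ and *weight vector* $w$ are defined by
$$\mu_k=\lambda_k(\sigma_k+\dots+\sigma_N),\qquad h=\sum_{k=1}^N\mu_k,\qquad w_k=\frac{\mu_k}{h}.\tag{1}$$
Thus $w$ belongs to the open simplex $\Lambda_N=\{w\in\mathbb R^N:w_k>0,\ \sum_kw_k=1\}$. Any other fixed order of the mappings is also allowed, each weight staying attached to its mapping.

**Algorithm 2** (parallel). For $\lambda\in(0,1)$ and a weight vector $w\in\Lambda_N$, set
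$$x_{n+1}=(1-\lambda)x_n+\lambda\sum_{k=1}^Nw_kT_kx_n.$$

The *cyclic algorithm* is Algorithm 1 with $\sigma_N=1$. The *balanced sweep* with parameter $\lambda\in(0,1)$ is Algorithm 1 with
$$\lambda_k=\frac{\lambda N}{2N-k},\qquad x_{n+1}=\frac13\Big(x_n+\frac1N\sum_{k=0}^{N-1}y_{n,k}+y_{n,N}\Big).\tag{2}$$
It has $\mu_k=\lambda/3$, $h=\lambda N/3$ and $w_k=1/N$. Every one of these algorithms evaluates each mapping once per step.

We identify an algorithm with its mapping $U:x_n\mapsto x_{n+1}$. We call $U$ *strongly convergent* if $U^nx$ converges in norm to a point of $F$ for every $x\in C$. Its speed is measured by the *halving time* above the error level $\varepsilon\ge0$,
$$\tau_U(\varepsilon)=\min\big\{n\ge1:\ d(U^nx)\le\tfrac12d(x)\text{ for all }x\in C\text{ with }d(x)\ge\varepsilon\big\},$$
where $\min\emptyset=\infty$. The number $\tau_U(0)$ describes linear convergence, and the growth of $\tau_U(\varepsilon)$ as $\varepsilon\to0$ describes slower rates.

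We prove three theorems.

- For each family of mappings, strong convergence depends only on the weight vector. Algorithms with the same weight vector also have comparable halving times (Theorem 4.1 and Corollary 4.1).
- With equal weights and a fixed common parameter $\lambda$, the gain in halving time over the parallel algorithm lies between the orders $N^{-1}$ and $N^3$ for the cyclic algorithm. For the balanced sweep it lies between the orders $1$ and $N^2$. The error levels compared differ by a factor of $4$, and all four orders are attained (Theorem 4.2).
- For $N\ge2$ and $H=\ell^2$, the weight vectors giving strong convergence form a $G_\delta$ subset of $\Lambda_N$, and every such subset occurs (Theorem 4.3).

## 2 Relation to the previous work

Algorithm 1 is a string-averaging scheme in the sense of [8]. Its form is suggested by [6], where all the intermediate points of a cycle, with weights $\sigma_k$, are combined into one half-space. For two mappings $T$ and $S$, that paper uses
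$$y=\alpha x+(1-\alpha)Tx,\qquad z=\beta[\gamma y+(1-\gamma)x]+(1-\beta)Sy,$$
and the normal of its half-space is $\sigma z+(1-\sigma)y-x$. For $\alpha,\beta,\sigma\in(0,1)$ and $\gamma\in(0,1]$, the mapping $x\mapsto\sigma z+(1-\sigma)y$ is a sweep with $\mu_1=(1-\alpha)(1-\sigma\beta(1-\gamma))$ and $\mu_2=\sigma(1-\beta)$. By Theorem 4.1, its strong convergence depends on the four parameters only through $\mu_1/\mu_2$. Our results concern these underlying iterations, without the hybrid projection step.

Strong convergence and rates are usually obtained from extra assumptions, such as oddness [9], linear regularity [10] or Hölder regularity [11]. Error bounds are also necessary for linear convergence [12], so they can transfer it from one algorithm to another. This route loses a square, because a halving time $\tau$ gives an error bound with constant $O(\tau)$, and this in turn gives a halving time $O(\tau^2)$. Closer estimates for cyclic, parallel and randomized methods are known for subspaces and quadratic problems [13–15]. Our comparison is linear in $\tau$ and needs no assumption beyond $F\ne\emptyset$.

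We compare the algorithms through a semigroup. The transfer of strong convergence between a semigroup and a discrete scheme goes back to Passty [16] and to Miyadera and Kobayasi [17], and Güler [18] used it for the proximal point method. Two later works are closest to ours. Contreras and Peypouquet [19] treat one cocoercive operator with square-summable steps, and remove this restriction for gradients. Baillon, Combettes and Cominetti [20] relate cyclic iterations to the semigroup of the average mapping as the relaxation tends to zero. We treat several mappings with steps that do not tend to zero, and we obtain estimates in both directions that are uniform in time.

Three ideas used below come from elsewhere. The auxiliary sweep with frozen values in Proposition 4.1 resembles a device of Mishchenko, Khaled and Richtárik [21]. Escape through successive coordinates by ever slower rotations is the mechanism of the counterexamples of Baillon [22] and Hundal [3]; see [23] for a recent simpler counterexample. Example 5.2 uses the interaction of rotation and damping known as hypocoercivity [24].

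## 3 Preliminaries

We write $A_k=I-T_k$. For $w\in\Lambda_N$ we put
$$T_w=\sum_kw_kT_k,\qquad A_w=I-T_w,\qquad\rho(x)=\Big(\sum_kw_k\|A_kx\|^2\Big)^{1/2}.$$
Note that $\|A_wx\|\le\sum_kw_k\|A_kx\|\le\rho(x)$. For vectors $e_0,\dots,e_N$ with mean $\bar e=\sum_j\sigma_je_j$, we have
$$\operatorname{Var}(e):=\sum_j\sigma_j\|e_j-\bar e\|^2=\sum_{i<j}\sigma_i\sigma_j\|e_i-e_j\|^2=\sum_j\sigma_j\|e_j\|^2-\|\bar e\|^2.\tag{3}$$

**Lemma 3.1** *Let $x,y\in C$, $r\in H$ and $\Delta=A_kx-A_ky$. Then*
$$2\langle\Delta,x-y\rangle\ge\|\Delta\|^2,\qquad2\langle\Delta,x-y+r\rangle\ge-\|r\|^2.$$

*Proof* The first inequality restates $\|x-y-\Delta\|^2\le\|x-y\|^2$. The second follows from it and $\|\Delta+r\|^2\ge0$. □

In particular, $2\langle A_wx,x-z\rangle\ge\rho(x)^2$ for $z\in F$, so $\operatorname{Fix}(T_w)=F$. Since $T_w:C\to C$ is nonexpansive, the equation $u'=-A_wu$ has a unique $C^1$ solution $[0,\infty)\to C$ for each initial value $u\in C$ [25, Chapter I]. We denote this solution by $S_w(t)u$.

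**Lemma 3.2** *For $u\in C$ and $t\ge0$,*
$$\int_0^t\rho(S_w(s)u)^2\,ds\le d(u)^2-d(S_w(t)u)^2.$$

*Proof* For $z\in F$, we have $\frac{d}{ds}\|S_w(s)u-z\|^2\le-\rho(S_w(s)u)^2$. Integrate, taking for $z$ the point of $F$ nearest to $u$. □

**Lemma 3.3** ([26, Chapter 5]) *Suppose that $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in F$. Then $x_n$ converges in norm to a point $x^*\in F$ if and only if $d(x_n)\to0$. In that case $\|x_n-x^*\|\le2d(x_n)$.*

**Lemma 3.4** *Let $K\ge1$ and $\varepsilon\ge0$, and let $\Phi,\Psi:C\to C$ satisfy*
$$\|\Phi x-\Psi x\|^2\le K\big(d(x)^2-d(\Phi x)^2\big)$$
*for all $x\in C$. If $d(\Psi x)\le d(x)/2$ whenever $d(x)\ge\varepsilon$, then $\tau_\Phi(2\varepsilon)\le24K$.*

*Proof* The hypothesis implies $d(\Phi x)\le d(x)$. If $d(x)\ge\varepsilon$, then
$$d(\Phi x)^2\le\Big(1-\frac1{16K}\Big)d(x)^2.\tag{4}$$
Indeed, if (4) failed, we would have $\|\Phi x-\Psi x\|\le d(x)/4$. Then $d(\Phi x)\le3d(x)/4$, which implies (4).

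Now let $d(x)\ge2\varepsilon$. Inequality (4) applies to $\Phi^ix$ as long as $d(\Phi^ix)>d(x)/2$. Since $e^{-23/16}<1/4$, the distance is halved within $\lceil23K\rceil\le24K$ steps. □

**Lemma 3.5** *Let $N\ge2$ and let $W$ be a $G_\delta$ subset of $\Lambda_N$. There are closed cubes $Q_1,Q_2,\ldots\subset[0,3]^N$, with sides parallel to the axes, such that:*

(i) *if $w\in W$, then $w\in Q_j$ for infinitely many $j$;*

(ii) *if $w\in\Lambda_N\setminus W$, then $\operatorname{dist}(w,Q_j)\ge2^{-j}$ for all large $j$.*

*Proof* The simplex $\Lambda_N$ is a $G_\delta$ subset of $\mathbb R^N$. Hence $W=\bigcap_mO_m$ for some decreasing open sets $O_m\subset(0,1)^N$.

By Whitney's decomposition [27, Chapter VI, §1], each $O_m$ is a countable union of closed cubes $Q$, with sides parallel to the axes, that have the following property. The concentric cubes $Q^*$, enlarged by the factor $9/8$, lie in $O_m$, and each point belongs to only finitely many of them. If $Q$ has side $\ell(Q)$ and $w\notin Q^*$, then $\operatorname{dist}(w,Q)\ge\ell(Q)/16$.

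Assign distinct indices $j$ to all the pairs $(m,Q)$ so that $2^{-j}\le\ell(Q)/16$, and put $Q_j=Q$. For unused indices put $Q_j=[2,3]^N$.

A point of $W$ lies in a cube of each $O_m$, which gives (i). A point of $\Lambda_N\setminus W$ lies in only finitely many $O_m$. It therefore lies in $Q^*$ for only finitely many pairs $(m,Q)$, which gives (ii). □

## 4 Main results

We first compare each algorithm with the semigroup $S_w$. We then deduce the comparison between the algorithms, and finally study the dependence on $w$.

Algorithm 2 is the cyclic algorithm for the one-element family $\{T_w\}$, which has the same fixed point set $F$ and the same semigroup $S_w$. Estimates for sweeps therefore apply to it, with $h=\lambda$ and last coefficient $\sigma_N=1$.

For a sweep, put $\delta=1-\max_k\lambda_k$ and
$$\kappa=\begin{cases}30&\text{for the balanced sweep (2)},\\[2pt]1+\dfrac{4h}{\delta\sigma_N^2}&\text{otherwise}.\end{cases}\tag{5}$$

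The next proposition says that the squared distance between the algorithm and the semigroup can grow only in proportion to the progress made by the slower of the two.

**Proposition 4.1** *Let $U$ be a sweep with length $h$ and weight vector $w$. For $x,u\in C$, put*
$$D=d(x)^2-d(Ux)^2,\qquad E=d(u)^2-d(S_w(h)u)^2,\qquad x(t)=x+\frac th(Ux-x).$$
*Then:*

(a) *$\|x-Ux\|^2\le\kappa D$, and $\|x(t)-S_w(t)u\|^2\le\|x-u\|^2+\kappa tD$ for $0\le t\le h$;*

(b) *$\|Ux-S_w(h)u\|^2\le\|x-u\|^2+\kappa hE$.*

*Proof* Let $y_0=x,y_1,\dots,y_N$ be the points of the sweep, and let $a_k=A_ky_{k-1}$. Then $y_k=y_{k-1}-\lambda_ka_k$ and $Ux=x-\sum_k\mu_ka_k$. For $z\in F$, Lemma 3.1 gives
$$\|y_k-z\|^2\le\|y_{k-1}-z\|^2-\delta\lambda_k\|a_k\|^2.$$
Sum over $k\le j$, average with the weights $\sigma_j$, and use (3). This gives
$$\|Ux-z\|^2\le\|x-z\|^2-\delta\sum_k\mu_k\|a_k\|^2-\operatorname{Var}(y).\tag{6}$$
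Taking for $z$ the point of $F$ nearest to $x$, we obtain
$$D\ge\delta\sum_k\mu_k\|a_k\|^2+\operatorname{Var}(y).\tag{7}$$

(a) Write $u(t)=S_w(t)u$. Since $x'(t)=-\sum_kw_ka_k$, Lemma 3.1 with $r=x(t)-y_{k-1}$ yields
$$\frac d{dt}\|x(t)-u(t)\|^2=-2\sum_kw_k\langle A_ky_{k-1}-A_ku(t),\,x(t)-u(t)\rangle\le\sum_kw_k\|x(t)-y_{k-1}\|^2.$$
It suffices to bound the last sum and $\|x-Ux\|^2$ by $\kappa D$.

All the points involved lie in the convex hull of $y_0,\dots,y_N$. Since $\lambda_k\le\mu_k/\sigma_N$, the squared diameter of this hull is at most
$$\Big(\sum_k\lambda_k\|a_k\|\Big)^2\le\frac h{\sigma_N^2}\sum_k\mu_k\|a_k\|^2\le\frac{hD}{\delta\sigma_N^2}.$$
This settles the general case.

For the balanced sweep, (2) and (7) give
$$\|x-Ux\|^2+\frac1N\sum_k\|y_{k-1}-Ux\|^2\le3\operatorname{Var}(y)\le3D.$$
As $\|x(t)-Ux\|\le\|x-Ux\|$, it follows that $\frac1N\sum_k\|x(t)-y_{k-1}\|^2\le6D$.

(b) Fix $q\in C$ and define an auxiliary sweep in $H$ by $v_0=u$ and $v_k=v_{k-1}-\lambda_kA_kq$. Put
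$$e_k=y_k-v_k,\qquad\Delta_k=A_ky_{k-1}-A_kq,\qquad r_k=v_{k-1}-q=u-q-\sum_{j<k}\lambda_jA_jq.$$
Then $e_k=e_{k-1}-\lambda_k\Delta_k$ and $e_{k-1}=y_{k-1}-q-r_k$. By Lemma 3.1,
$$\|e_k\|^2\le\|e_{k-1}\|^2-\delta\lambda_k\|\Delta_k\|^2+2\lambda_k\langle\Delta_k,r_k\rangle.$$
We have $\sum_j\sigma_jv_j=u-hA_wq$. Summing and averaging as before, we get
$$\|Ux-(u-hA_wq)\|^2\le\|x-u\|^2+R(q),\tag{8}$$
where
$$R(q)=2\sum_k\mu_k\langle\Delta_k,r_k\rangle-\delta\sum_k\mu_k\|\Delta_k\|^2-\operatorname{Var}(e).$$

In general, $R(q)\le\delta^{-1}\sum_k\mu_k\|r_k\|^2$ and $\|r_k\|\le\|u-q\|+h\rho(q)/\sigma_N$. Hence
$$R(q)\le\frac{2h}{\delta\sigma_N^2}\big(\|u-q\|^2+h^2\rho(q)^2\big).\tag{9}$$

For the balanced sweep we use the variance term instead. For $0\le j<N$, let
$$p_j=\sum_{k>j}\mu_k\Delta_k=\sum_{i>j}\sigma_i(e_j-e_i).$$
By the Cauchy–Schwarz inequality and (3), $\sum_j\sigma_j\|p_j\|^2\le\operatorname{Var}(e)$. Changing the order of summation, we find
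$$
\begin{aligned}
2\sum_k\mu_k\langle\Delta_k,r_k\rangle
&=2\langle p_0,u-q\rangle-2\sum_{j=1}^{N-1}\lambda_j\langle p_j,A_jq\rangle\\
&\le\operatorname{Var}(e)+\frac{\|u-q\|^2}{\sigma_0}+\sum_{j=1}^{N-1}\frac{\lambda_j^2}{\sigma_j}\|A_jq\|^2.
\end{aligned}
$$
Here $\sigma_0\ge1/3$, $\sigma_j=1/(3N)$ for $0<j<N$, and $\lambda_j\le\lambda=3h/N$. Therefore
$$R(q)\le3\|u-q\|^2+27h^2\rho(q)^2.\tag{10}$$

Finally, take $q=u(t)$ in (8) and average over $t\in[0,h]$. The mean of $u-hA_wu(t)$ is $u(h)$. By convexity, the mean of the left side of (8) is at least $\|Ux-u(h)\|^2$. By Lemma 3.2,
$$\|u-u(t)\|^2\le h\int_0^h\rho(u(s))^2\,ds\le hE,$$
and the mean of $h^2\rho(u(t))^2$ is also at most $hE$. Thus (9) or (10) bounds the mean of $R(u(t))$ by $\kappa hE$. □

Define
$$\mathcal W(T_1,\dots,T_N)=\{w\in\Lambda_N:\ d(S_w(t)x)\to0\text{ as }t\to\infty\text{ for every }x\in C\},$$
and let $\tau_w$ be the halving time of the mapping $S_w(1)$.

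**Theorem 4.1** *Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $F\ne\emptyset$. Let $U$ be given by Algorithm 1 or 2, with length $h$ and weight vector $w$. Then:*

(i) *$U$ is strongly convergent if and only if $w\in\mathcal W(T_1,\dots,T_N)$;*

(ii) *for every $\varepsilon\ge0$,*
$$\tau_U(2\varepsilon)\le96\kappa\Big(1+\frac1h\Big)\tau_w(\varepsilon),\qquad\tau_w(2\varepsilon)\le\big(1+24h(1+\kappa h)\big)\tau_U(\varepsilon).$$

*Proof* Put $V=S_w(h)$. Apply Proposition 4.1 to the pairs $(U^ix,V^ix)$ for $0\le i<n$ and add the inequalities. This gives
$$\|U^nx-V^nx\|^2\le\kappa h\min\big\{d(x)^2-d(U^nx)^2,\ d(x)^2-d(V^nx)^2\big\}.\tag{11}$$

(i) Suppose that $d(V^ny)\to0$ for every $y\in C$. Let $x_n=U^nx$, and let $\ell$ be the limit of the nonincreasing sequence $d(x_n)$. By (11), applied at $x_m$,
$$d(x_{m+n})\le d(V^nx_m)+\sqrt{\kappa h\,(d(x_m)^2-\ell^2)}.$$
Letting $n\to\infty$ and then $m\to\infty$ gives $\ell=0$. Since (11) is symmetric in $U$ and $V$, the converse follows in the same way. Assertion (i) now follows from (6), Lemma 3.3 and the monotonicity of $t\mapsto d(S_w(t)x)$.

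(ii) Suppose that $t=\tau_w(\varepsilon)$ is finite, and let $n=\lceil t/h\rceil$. The multiples of $h$ divide $[0,t]$ into $n$ intervals of length at most $\min\{t,h\}$. Applying Proposition 4.1(a) on each of them gives a point $p$ of the segment $[U^{n-1}x,U^nx]$ such that
$$\|p-S_w(t)x\|^2\le\kappa\min\{t,h\}\big(d(x)^2-d(U^nx)^2\big).$$
Also $\|p-U^nx\|^2\le\kappa(d(x)^2-d(U^nx)^2)$. Hence Lemma 3.4 applies with $\Phi=U^n$, $\Psi=S_w(t)$ and $K=2\kappa(1+\min\{t,h\})$. It yields
$$\tau_U(2\varepsilon)\le48\kappa\,n\,(1+\min\{t,h\}).$$
If $t\le h$, then $n=1$ and $1+t\le2t$. If $t>h$, then $n\le2t/h$. In both cases the first inequality follows.

Now suppose that $n=\tau_U(\varepsilon)$ is finite. By (11), Lemma 3.4 applies with $\Phi=S_w(nh)$, $\Psi=U^n$ and $K=1+\kappa h$. Thus $\tau_w(2\varepsilon)\le\lceil24Knh\rceil$, which gives the second inequality. □

**Corollary 4.1** *Let $U$ and $V$ be given by Algorithm 1 or 2 and have the same weight vector. Then:*

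(i) *$U$ is strongly convergent if and only if $V$ is;*

(ii) *$\tau_U(4\varepsilon)\le L\tau_V(\varepsilon)$ for all $\varepsilon\ge0$, where $L$ depends only on the parameters of the two algorithms;*

(iii) *if $C$ is bounded and $p>0$, then $\sup_{x\in C}d(U^nx)=O(n^{-p})$ if and only if $\sup_{x\in C}d(V^nx)=O(n^{-p})$.*

*Proof* Assertions (i) and (ii) follow at once from Theorem 4.1. For (iii), let $e(n)=\sup_{x\in C}d(U^nx)$. If $n\ge1$ and $e(n)\le\varepsilon/2$, then $\tau_U(\varepsilon)\le n$. Conversely, let $J\ge0$ be the least integer with $d\le2^J\varepsilon$ on $C$. Then $e(n)\le\varepsilon$ for $n\ge\sum_{0\le j<J}\tau_U(2^j\varepsilon)$.

Hence $e(n)=O(n^{-p})$ if and only if $\tau_U(\varepsilon)=O(\varepsilon^{-1/p})$ as $\varepsilon\to0$. The same holds for $V$, so (iii) follows from (ii). □

We next determine the dependence on $N$.

**Theorem 4.2** *Fix $\lambda\in(0,1)$. Let $\tau_{\rm cyc}$, $\tau_{\rm bal}$ and $\tau_{\rm par}$ be the halving times of the cyclic algorithm with $\lambda_k=\lambda$, the balanced sweep (2), and Algorithm 2 with $w_k=1/N$. There is a constant $L$, depending only on $\lambda$, such that for every $N$, all nonexpansive $T_1,\dots,T_N:C\to C$ with $F\neq\emptyset$, and every $\varepsilon\ge0$,*
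$$\tau_{\rm cyc}(4\varepsilon)\le LN\,\tau_{\rm par}(\varepsilon),\qquad\tau_{\rm par}(4\varepsilon)\le LN^3\,\tau_{\rm cyc}(\varepsilon),\tag{12}$$
$$\tau_{\rm bal}(4\varepsilon)\le L\,\tau_{\rm par}(\varepsilon),\qquad\tau_{\rm par}(4\varepsilon)\le LN^2\,\tau_{\rm bal}(\varepsilon).\tag{13}$$
*For every $N\ge4$, each of these inequalities is attained, up to a factor depending only on $\lambda$, by linear isometries of $\mathbb R^2$ or $\mathbb R^3$.*

*Proof* The three algorithms have the same weight vector. Up to factors depending only on $\lambda$, the quantities in Theorem 4.1(ii) have the following orders.

| Algorithm | $h$ | $\kappa$ | $\kappa(1+1/h)$ | $1+h(1+\kappa h)$ |
|---|---|---|---|---|
| parallel | $1$ | $1$ | $1$ | $1$ |
| cyclic | $N$ | $N$ | $N$ | $N^3$ |
| balanced | $N$ | $1$ | $1$ | $N^2$ |

Combining the first inequality of Theorem 4.1(ii) for one algorithm with the second inequality for another gives (12) and (13). The last assertion is proved in Section 5. □

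We now show that a change of the weight vector can affect strong convergence in an essentially arbitrary way.

**Theorem 4.3** *Let $N\ge2$.*

(i) *If $H$ is separable and $T_1,\dots,T_N:C\to C$ are nonexpansive with $F\ne\emptyset$, then $\mathcal W(T_1,\dots,T_N)$ is a $G_\delta$ subset of $\Lambda_N$.*

(ii) *For every $G_\delta$ subset $W$ of $\Lambda_N$, there are firmly nonexpansive, positively homogeneous mappings $T_1,\dots,T_N:\ell^2\to\ell^2$ such that $\operatorname{Fix}(T_k)=\{0\}$ for each $k$ and $\mathcal W(T_1,\dots,T_N)=W$.*

*Proof* (i) Let $J_w=(I+T_w)/2$ and let $\{z_i\}$ be dense in $C$. The mapping $J_w$ is nonexpansive, and $d(J_w^nx)$ is nonincreasing in $n$. Theorem 4.1(i) therefore gives
$$\mathcal W(T_1,\dots,T_N)=\bigcap_{i,l\ge1}\ \bigcup_{n\ge1}\{w\in\Lambda_N:d(J_w^nz_i)<1/l\}.$$
The sets in braces are open, because $J_w^nz_i$ depends continuously on $w$.

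(ii) We build a chain of finite-dimensional blocks joined by slow rotations. Passage from block $2j$ to the next will be obstructed when $w$ lies in the cube $Q_j$ of Lemma 3.5.

*Step 1. The mappings.* Write $Q_j=\prod_k[a_{jk},b_{jk}]$. Let $g_j(w)\in\mathbb R^{2N}$ have the coordinates $a_{jk}-w_k$ and $w_k-b_{jk}$ for $1\le k\le N$. For any vector $x$, let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$ coordinatewise. Then $g_j$ is affine, and
$$\|g_j(w)^+\|=\operatorname{dist}(w,Q_j).$$
On the closed simplex, $\|g_j(w)\|\le M:=3\sqrt{2N}$.

Write $\ell^2=\bigoplus_{m\ge2}H_m$, where $H_{2j}=\mathbb R$ and $H_{2j+1}=\mathbb R^{2N}$. In the rest of this proof, $x_m$ denotes the component of $x$ in $H_m$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^{2N}$, and define $G_m:H_m\to H_{m+1}$ by
$$G_{2j}s=s\,g_j(w),\qquad G_{2j+1}y=\langle\mathbf 1,y\rangle.$$
Then $\|G_m\|\le M$. With $\theta_m=2^{-m^2}$, put
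$$(Z_wx)_m=\theta_{m-1}G_{m-1}x_{m-1}-\theta_mG_m^*x_{m+1},\qquad(\Gamma x)_m=\theta_{m-1}^2x_m,$$
where the first term of $(Z_wx)_2$ is omitted. The operator $Z_w$ is skew-adjoint and depends affinely on $w$. Moreover,
$$\|Z_wx\|^2\le4M^2\langle\Gamma x,x\rangle,\qquad\|\Gamma x\|^2\le\langle\Gamma x,x\rangle.$$

Define $B_wx=-Z_wx+\Gamma x-x^-$ and $L_0=3(4M^2+1)$. Then
$$\langle B_wx-B_wy,x-y\rangle\ge\langle\Gamma(x-y),x-y\rangle+\|x^--y^-\|^2\ge\frac1{L_0}\|B_wx-B_wy\|^2.\tag{14}$$
Let $w^{(1)},\dots,w^{(N)}$ be the vertices of the simplex, and set $T_k=I-B_{w^{(k)}}/L_0$. These mappings are positively homogeneous. By (14), they are firmly nonexpansive and their only fixed point is $0$.

Since $B_w$ is affine in $w$, we have $A_w=B_w/L_0$. After rescaling time, the trajectories of $S_w$ are the solutions of
$$u'=Z_wu-\Gamma u+u^-.\tag{15}$$
They satisfy
$$\frac12\frac d{dt}\|u\|^2=-\langle\Gamma u,u\rangle-\|u^-\|^2.\tag{16}$$

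*Step 2. If $w\in W$, every solution of (15) tends to $0$.* By (16), the numbers
$$c_m=\int_0^\infty\big(\theta_{m-1}^2\|u_m\|^2+\|u_m^-\|^2\big)\,dt$$
are summable. Take $m=2j$ with $w\in Q_j$, so that $g_j(w)\le0$, and let $R_m(t)=\sum_{i>m}\|u_i(t)\|^2$.

In $R_m'$, the terms coming from $Z_w$ telescope, and the other terms are nonpositive. Hence
$$
\begin{aligned}
R_m'&\le2\theta_mu_m\langle g_j(w),u_{m+1}\rangle\\
&\le2M\theta_m\big(\|u_m\|\,\|u_{m+1}^-\|+\|u_m^-\|\,\|u_{m+1}\|\big)\\
&\le M\big(\theta_m^2\|u_m\|^2+\|u_m^-\|^2+\theta_m^2\|u_{m+1}\|^2+\|u_{m+1}^-\|^2\big).
\end{aligned}
$$
The second line holds because $g_j(w)\le0$, so only coordinates of $u_{m+1}$ whose sign is opposite to that of $u_m$ contribute positively. Integrating gives $R_m(t)\le R_m(0)+M(c_m+c_{m+1})$.

The function $\sum_{i\le m}\|u_i(t)\|^2$ is integrable on $[0,\infty)$, so its lower limit is $0$. As $\|u(t)\|$ is nonincreasing, we conclude that
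$$\lim_{t\to\infty}\|u(t)\|^2\le R_m(0)+M(c_m+c_{m+1}).$$
By Lemma 3.5(i), this holds for arbitrarily large $m$. Thus $u(t)\to0$.

*Step 3. A comparison curve for $w\in\Lambda_N\setminus W$.* Write $g_j=g_j(w)$ and $r_j=\|g_j^+\|$. Choose $j_0\ge2$ such that $r_j\ge2^{-j}$ for all $j\ge j_0$.

We construct a curve $v(t)$ of nonnegative unit vectors, starting at $1\in H_{2j_0}$. It consists of stages $m=2j_0,2j_0+1,\dots$. During stage $m$ the curve lies in $H_m\oplus H_{m+1}$ and moves from $H_m$ to $H_{m+1}$. In the formulas below, time is counted from the start of the stage, and $p=g_j^+/r_j$.

For $m=2j$, put
$$v_m=\cos(\theta_mr_jt),\qquad v_{m+1}=\sin(\theta_mr_jt)\,p,\qquad0\le t\le\frac{\pi}{2\theta_mr_j}.$$
Since $\langle g_j,p\rangle=r_j$, we have
$$v_m'=(Z_wv)_m,\qquad v_{m+1}'=(Z_wv)_{m+1}+\theta_mv_mg_j^-.\tag{17}$$

For $m=2j+1$, let $s_*=\max_ip_i$ and put
$$v_m=(p-s\mathbf 1)^+,\qquad v_{m+1}=\varphi(s):=\big(1-\|(p-s\mathbf 1)^+\|^2\big)^{1/2}.$$
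Here $s=s(t)\in[0,s_*]$ is defined by $\theta_mt=\int_0^sdr/\varphi(r)$. Since $\varphi(r)^2\ge s_*^2-(s_*-r)^2$, this stage lasts at most $\pi/(2\theta_m)$.

We have $s'=\theta_mv_{m+1}$. Differentiating $v_m$ and the identity $\|v\|^2=1$ gives, except at finitely many times,
$$v_m'=(Z_wv)_m+\theta_mv_{m+1}\chi,\qquad v_{m+1}'=(Z_wv)_{m+1},\tag{18}$$
where $\chi$ is the indicator vector of $\{i:p_i\le s\}$.

The extra terms in (17) and (18) are nonnegative, are orthogonal to $v$, and have norm at most $M\theta_m$. Outside $H_m\oplus H_{m+1}$, only two components of $Z_wv$ can be nonzero:
$$(Z_wv)_{m-1}=-\theta_{m-1}G_{m-1}^*v_m,\qquad(Z_wv)_{m+2}=\theta_{m+1}G_{m+1}v_{m+1}.$$
The first of these is nonpositive. For even $m$ this is because $G_{m-1}^*v_m=v_m\mathbf 1$. For odd $m$ it is because $v_m$ is supported where $g_j$ is positive.

Consequently, almost everywhere during stage $m$,
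$$v'=Z_wv+\nu+\xi,\qquad\nu\ge0,\quad\langle\nu,v\rangle=0,\quad\|\nu\|\le2M\theta_{m-1},\quad\|\xi\|\le M\theta_{m+1}.\tag{19}$$
Also $\langle\Gamma v,v\rangle\le\theta_{m-1}^2$. Stage $m$ lasts at most $2^{m/2+1}/\theta_m$, and each even stage lasts at least $\pi/(2M)$. So $v$ is a Lipschitz curve defined on all of $[0,\infty)$.

*Step 4. A solution stays near this curve.* Let $u$ solve (15) with $u(0)=v(0)$. Then $\|u\|\le1$ by (16). Since $Z_w$ is skew-adjoint, (19) gives
$$\frac12\frac d{dt}\|u-v\|^2=-\langle\Gamma u,u-v\rangle+\langle u^-,u-v\rangle-\langle\nu,u\rangle-\langle\xi,u-v\rangle.$$
Using $v\ge0$ and $\nu\ge0$, we bound the four terms on the right by
$$\tfrac14\langle\Gamma v,v\rangle,\qquad-\|u^-\|^2,\qquad\|u^-\|^2+\tfrac14\|\nu\|^2,\qquad2\|\xi\|,$$
respectively. During stage $m$, their sum is at most $2M^2(\theta_{m-1}^2+\theta_{m+1})$. Hence
$$\sup_{t\ge0}\|u(t)-v(t)\|^2\le4M^2\sum_{m\ge2j_0}2^{m/2+1}\big(2^{-m^2+4m-2}+2^{-2m-1}\big).$$
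The series converges. For large $j_0$ the right side is at most $1/4$, and then $\|u(t)\|\ge1/2$ for all $t$. Thus $w\notin\mathcal W(T_1,\dots,T_N)$, and the proof is complete. □

Taking a single point for $W$ and using Theorem 4.1(i), we obtain a full classification of the algorithms.

**Corollary 4.2** *Let $N\ge2$. Two instances of Algorithms 1 and 2 are strongly convergent for the same families of nonexpansive mappings of $\ell^2$ with a common fixed point if and only if they have the same weight vector. If their weight vectors differ, each is strongly convergent for a family for which the other is not.*

The choice $W=\{w\in\Lambda_2:w_1/w_2\notin\mathbb Q\}$ gives the following result on the cyclic iteration underlying [6].

**Corollary 4.3** *There are firmly nonexpansive mappings $T,S:\ell^2\to\ell^2$ with a common fixed point such that, for $\alpha,\beta\in(0,1)$, the iteration*
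$$y_n=\alpha x_n+(1-\alpha)Tx_n,\qquad x_{n+1}=\beta y_n+(1-\beta)Sy_n$$
*is strongly convergent if and only if $(1-\alpha)/(1-\beta)$ is irrational.*

## 5 Examples

In this section we prove that the four bounds of Theorem 4.2 are attained. In each example $C=H$, the mappings are linear isometries and $F=\{0\}$. The halving times are then finite, by (6) and compactness of the unit sphere, and they do not depend on $\varepsilon$. We assume $N\ge4$, and $c$ denotes positive constants depending only on $\lambda$.

**Example 5.1** (The cyclic algorithm can be $N$ times slower) We use the familiar configuration of equally spaced lines. Let $R$ be the rotation of $\mathbb R^2$ by $\pi/N$, and let $T_k=R^k\operatorname{diag}(1,-1)R^{-k}$.

These reflections sum to zero, so the parallel mapping is $(1-\lambda)I$ and $\tau_{\rm par}\le\lceil1/\lambda\rceil$. Since $\tau_{\rm bal}\ge1$, the first bound in (13) is attained.

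With $r=1-2\lambda$, the cyclic mapping is $-(\operatorname{diag}(1,r)R^{-1})^N$. The characteristic polynomial of $\operatorname{diag}(1,r)R^{-1}$ is
$$(t-1)(t-r)+(1+r)\big(1-\cos(\pi/N)\big)t.$$
As $r\ne1$, it has a real root $1-O(N^{-2})$ for large $N$. So the cyclic mapping has a real eigenvalue of modulus $1-O(1/N)$. Hence $\tau_{\rm cyc}\ge cN\tau_{\rm par}$ for large $N$, and for all $N\ge4$ after decreasing $c$.

**Example 5.2** (The cyclic algorithm can be $N^3$ times faster) Let $m=\lfloor N/4\rfloor$ and
$$X=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad Y=m\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix}.$$
Let the list $X_1,\dots,X_N$ consist of $m$ copies of $X$, then $m$ of $Y$, then $m$ of $-X$, then $m$ of $-Y$, followed by zeros. For small $\eta>0$, let $T_k=\exp(\eta X_k)$.

The first coordinate vector is an eigenvector of the parallel mapping, with eigenvalue
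$$1-\lambda\frac{2m}N(1-\cos\eta)\ge1-\frac{\lambda\eta^2}2.$$
By Bernoulli's inequality,
$$\tau_{\rm par}\ge\frac1{\lambda\eta^2}.\tag{20}$$

Let $U$ be the cyclic mapping. Since $\sum_kX_k=0$, for fixed $N$ and $\eta\to0$ we have
$$U=I+\eta^2\Big(\frac\lambda2\sum_kX_k^2+\lambda^2\sum_{j<k}X_kX_j\Big)+O(\eta^3).$$
Direct calculation gives
$$\sum_kX_k^2=2m(X^2+Y^2),\qquad\sum_{j<k}X_kX_j=-m(X^2+Y^2)+m^2(YX-XY).$$
Thus $U=I+m^3\eta^2P(m^{-2})+O(\eta^3)$, where, with $a=\lambda(1-\lambda)$,
$$P(s)=\begin{pmatrix}-as&0&-\lambda^2\\0&-a(1+s)&0\\\lambda^2&0&-a\end{pmatrix}.$$

For $s\in[0,1]$, the block of $P(s)$ on the first and third coordinates has negative trace and positive determinant. So all eigenvalues of $P(s)$ have negative real part. The symmetric part of $P(s)$ is negative semidefinite, and therefore $\|e^{tP(s)}\|$ decreases to $0$ as $t\to\infty$. By Dini's theorem, there is $t_0=t_0(\lambda)$ such that $\|e^{t_0P(s)}\|\le1/4$ for all $s\in[0,1]$.

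Let $n=\lceil t_0/(m^3\eta^2)\rceil$. Then $U^n\to e^{t_0P(m^{-2})}$ as $\eta\to0$. Hence $\tau_{\rm cyc}\le2t_0/(m^3\eta^2)$ for small $\eta$. Together with (20), this gives $\tau_{\rm par}\ge cN^3\tau_{\rm cyc}$.

**Example 5.3** (The balanced sweep can be $N^2$ times faster) Let $m=\lfloor N/2\rfloor$. In $\mathbb R^2$, take $m$ rotations by $\eta$, then $m$ rotations by $-\eta$, and finally the identity if $N$ is odd. As in Example 5.2, inequality (20) holds.

In the balanced sweep $U$ we have $\lambda_k>\lambda/2$. So for small $\eta$, its intermediate points satisfy $\|y_j-x\|\ge j\lambda\eta\|x\|/3$ for all $x$ and $1\le j\le m$. By (3) and (7),
$$\|x\|^2-\|Ux\|^2\ge\sigma_0\sum_{j=1}^m\sigma_j\|y_j-x\|^2\ge cN^2\eta^2\|x\|^2.$$
Hence $\tau_{\rm bal}\le1/(cN^2\eta^2)$ for small $\eta$, and $\tau_{\rm par}\ge cN^2\tau_{\rm bal}$. This completes the proof of Theorem 4.2.

## 6 Conclusions

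For nonexpansive mappings with a common fixed point and constant parameters, the first half of the Stein–Rosenberg principle holds exactly when the weight vectors agree. The cyclic and parallel algorithms then converge in norm from every starting point for the same families, so they need a hybrid correction for the same families. With different weight vectors, neither algorithm dominates the other.

The second half of the principle fails for the plain cyclic algorithm. With equal weights and a fixed relaxation parameter, its gain in halving time over the parallel algorithm ranges from order $N^{-1}$ to order $N^3$. The balanced sweep, which uses the intermediate points of the cycle as [6] does, restores the principle up to a constant independent of $N$, with no additional evaluations. We have not compared the speeds of the hybrid versions of these algorithms.
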